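\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\El}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Critical $L_{p,q}$-Variation Budget for Non-stationary\\ Convex Optimization, and a Third Regret Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimization of a changing sequence of Lipschitz convex functions from noisy gradients, under the $L_{p,q}$-variation budget $V_T$ of Chen, Wang and Wang. They bounded the regret by $\max\{\sqrt T,\,TV_T^{p/(3p+d)}\}$ and asked whether this is tight. For every $d\ge3$, every finite $p$ and every $q$, we show that the exponent in a bound of this form can be raised to $p/(3p+d-2)$ and no further. Thus, up to logarithms, the stationary rate $\sqrt T$ survives exactly until $V_T=T^{-(3p+d-2)/(2p)}$. For $p>1$ we also determine the minimax regret on a polynomial range of larger budgets. It is $T^{4/7}(TV_T)^{p/(7(p+d-2))}$, so no two-term formula of the usual kind describes this problem. The lower bound moves a valley along a comb, and holds even if all changes are announced in advance. The upper bounds use a policy that is not computationally efficient.
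\end{abstract}

\section{Introduction}

In non-stationary stochastic optimization, a decision maker minimizes a cost that drifts while it is being learned. A basic question is how much drift can be tolerated before the problem becomes harder than its stationary version, and how the regret grows afterwards.

Let $f_1,\dots,f_T$ be convex functions on a convex body $\X\subset\mathbb R^d$, with minima $f_t^*$. In epoch $t$ a policy plays $x_t$ and sees a noisy gradient of $f_t$ there. Its regret is $\E\sum_t(f_t(x_t)-f_t^*)$. \citet{BGZ} limited the drift in the supremum norm. To give credit for changes that affect only part of the domain, \citet{CWW} introduced
\[
\mathrm{Var}_{p,q}(f)=\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p^q\Big)^{1/q},
\qquad \|\phi\|_p^p=\frac1{\vol(\X)}\int_\X|\phi|^p,
\]
with a maximum over $t$ when $q=\infty$. Under the constraint $\mathrm{Var}_{p,q}(f)\le V_T$, they found the minimax regret for smooth, strongly convex functions. For general convex functions, their Theorem 3.3 gives regret
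\begin{equation}\label{eq:old}
\widetilde O\big(\max\{\sqrt T,\ TV_T^{\gamma}\}\big)\quad\text{for all $T$ and all $V_T\in[0,1]$},
\end{equation}
with $\gamma=p/(3p+d)$. They left its tightness open. We determine the best $\gamma$ in \eqref{eq:old} for all $d\ge3$, and show that the form of \eqref{eq:old} itself misses a regime.

\subsection{A motivating example: a valley on a comb}

Here is an informal version of our lower bound. Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^{d-2}$. In the plane $y=0$, draw a comb with $N$ teeth parallel to the $x_1$-axis, spaced $1/N$ apart. Each tooth carries an unknown tilt $\pm\epsilon$ that never changes. A valley occupies the teeth one after another, and passes between them along the spine. Learning a tilt inside its tooth takes $\epsilon^{-2}$ gradients. So if $T\approx N/\epsilon^2$, a policy that stays in the valley loses about $\epsilon$ per epoch.

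The policy has a shortcut. Between two teeth the tilts create gradients of size $\epsilon N$, so a query there is $N^2$ times more informative. To cancel this gain, the valley must rise by $\epsilon N^2$ over a distance $1/N$, which is a slope of $\epsilon N^3$. Taking the maximum of the valley with $|y|$ confines its motion to a slab of thickness $\epsilon N^3$. The whole journey then has total $L_p$-variation
\[
TV_T\approx(\epsilon N^3)^{1+(d-2)/p}.
\]
Solving for $\epsilon T$ gives the rate in the abstract. The comb needs two dimensions, which explains the term $d-2$.

\subsection{Results and techniques}

\paragraph{Main result (informal).} \emph{Let $d\ge3$. The best exponent in \eqref{eq:old} is $p/(3p+d-2)$. If $p>1$, then just above the budget at which $\sqrt T$ regret is lost, the minimax regret is $T^{4/7}(TV_T)^{p/(7(p+d-2))}$ up to logarithms.}

\medskip
The proofs have three ingredients.
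\begin{enumerate}
\item In the comb, the unknown part of the cost is stationary and the moving part is known. The budget is spent only on changing which unknown matters.
\item Our policy forecasts the whole cost function, and checks the forecast by integrating noisy gradients along segments. Its errors are bounded by the number of bits needed to describe the relevant local averages of the costs. Bits at finer scales are cheaper to learn.
\item The averages are taken at points selected by fixed random labels. Different forecasts then reuse the same few points, and changes in the cost cannot concentrate on those points.
\end{enumerate}

\subsection{Related work}

\paragraph{Dynamic regret.} For $p=\infty$ the rate $TV_T^{1/3}$ is optimal \citep{BGZ}. Other work restricts the path of the comparator \citep{Zin,Yang}, adapts to unknown drift \citep{Wang,HW}, or treats function value feedback \citep{Liu}. \citet{SHW} use an $L_{p,q}$ budget on gradients for strongly convex costs. To our knowledge, the bound of \citet{CWW} has remained the best for the problem considered here.

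\paragraph{Methods we borrow.} Choosing forecasts that no test can refute is the defensive forecasting of \citet{VTS}, which descends from \citet{FV}. \citet{LG} also solve a minimax problem in every round. Exploring the sublevel sets of a convex estimate comes from \citet{BE} and \citet{Lat}. Selection by smallest label is min-wise hashing \citep{Bro}. Lemma \ref{lem:planes} is a version of the approximation argument of \citet{Dud}; see \citet{AFM} for volume-sensitive bounds. Our lower bound uses Assouad's method \citep{Tsy} and, as in \citet{Sha}, bounds information by regret.

\subsection{Notation and basic facts}

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(w)$ for the centered ball of radius $w$. The constants $c,C$ and those in $O(\cdot)$ may depend on $p,d,\X$ and on the parameters of Section \ref{sec:form}. The relation $A\lesssim B$ means $A\le C(\log T)^CB$. Throughout, $T\ge6$ and
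\[
k=p+d-2,\qquad V_T^*=T^{-(3p+d-2)/(2p)}=T^{-1-k/(2p)}.
\]
The \emph{variation} of an interval $I$ of epochs is $\sum_{t,t+1\in I}\|f_{t+1}-f_t\|_p$. By Jensen's inequality, the whole horizon has variation at most $TV_T$. An interval of variation $B$ can be cut greedily into at most $1+B/B'$ intervals of variation at most $B'$. By John's theorem, every convex body $\K$ has a \emph{John ellipsoid} $o+\El$, with $\El$ centered and $o+\El\subseteq\K\subseteq o+d\El$.

Section \ref{sec:form} gives the model, Section \ref{sec:main} the theorems and the policy, and Section \ref{sec:upper} the proofs of the upper bounds. Appendix \ref{app:lower} proves the lower bound, and Appendix \ref{app:geom} proves three geometric lemmas.

\section{Problem formulation}\label{sec:form}

Fix $d\ge3$, $1\le p<\infty$ and $1\le q\le\infty$. We work in the general convex setting of \citet{CWW}:
\begin{enumerate}
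\item[(A1)] $\X$ is convex and compact, with non-empty interior and diameter at most $D$.
\item[(A2)] Each $f_t$ is convex and differentiable, with $|f_t|\le H$ and $|\nabla f_t|\le H$ on $\X$.
\end{enumerate}
The sequence is fixed before play begins. After playing $x_t$, the policy observes $Y_t=\nabla f_t(x_t)+\xi_t$. Given the past and $x_t$, the noise satisfies $\E\exp\ip v{\xi_t}\le\exp(\sigma^2|v|^2/2)$ for all $v$, where $\sigma>0$. By H\"older's inequality, coordinatewise sub-Gaussian noise has this property with a larger $\sigma$.

Policies may randomize and may know all parameters, including $T$ and $V_T$. The minimax regret $R^*(T,V_T)$ is the infimum over policies of the worst regret over such noises and over sequences with $\mathrm{Var}_{p,q}(f)\le V_T$.

\section{Main results}\label{sec:main}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $0\le V_T\le1$,
\[
R^*(T,V_T)\lesssim\max\big\{\sqrt T,\ TV_T^{p/(3p+d-2)}\big\}.
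\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $0\le V_T\le1/T$,
\[
R^*(T,V_T)\ge c\sqrt T\,\max\{1,V_T/V_T^*\}^{p/(7k)}
=c\max\big\{\sqrt T,\ T^{4/7}(TV_T)^{p/(7k)}\big\}.
\]
This holds for Gaussian noise, even if the policy is given every difference $f_{t+1}-f_t$ in advance.
\end{theorem}

\begin{theorem}[The third regime]\label{thm:third}
Let $p>1$ and $\omega=\big[2p\big(d+8+\frac1{p-1}\big)\big]^{-1}$. For $V_T^*\le V_T\le T^\omega V_T^*$,
\[
c\,T^{4/7}(TV_T)^{p/(7k)}\le R^*(T,V_T)\lesssim T^{4/7}(TV_T)^{p/(7k)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
The bound \eqref{eq:old} is attainable if and only if $\gamma\le\gamma^*:=p/(3p+d-2)$. If $p>1$, there is no $\gamma$ for which $R^*$ has the order in \eqref{eq:old} for all $T$ and $V_T$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} covers $\gamma\le\gamma^*$. If $\gamma>\gamma^*$, take $V_T=T^{-a}$ with $\max\{1,\frac1{2\gamma}\}\le a<\frac1{2\gamma^*}$. Then \eqref{eq:old} is $\widetilde O(\sqrt T)$, while Theorem \ref{thm:lower} gives $T^{1/2+c}$. So only $\gamma^*$ could describe $R^*$. But $TV_T^{\gamma^*}=\sqrt T(V_T/V_T^*)^{\gamma^*}$ and $\gamma^*>p/(7k)$, so Theorem \ref{thm:third} rules it out.
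\end{proof}

\begin{remark}[Comparison with \citet{CWW}]
Their bound gives $\widetilde O(\sqrt T)$ regret for $V_T\le T^{-(3p+d)/(2p)}$. The true threshold $V_T^*$ is larger by a factor $T^{1/p}$. For smooth, strongly convex costs they showed that a two-term formula is exact. Corollary \ref{cor} shows that this feature does not extend to general convex costs.
\end{remark}

\subsection{The policy}\label{sec:policy}

The policy has one tuning parameter $\epsilon\in[T^{-1/2},\epsilon_0]$, where $\epsilon_0$ is a small constant. It never restarts. A \emph{level} is a number $2^j\epsilon\le1$ with $j\ge0$ an integer.

\paragraph{Smoothing.} Rescale so that $D=H=1$. Let $U$ be uniform on a fixed ball in $\X$, and put
\[
f[z,w]=\E f((1-w)z+wU)\qquad(z\in\X,\ 0<w\le1).
\]
We replace $f_t$ by $f_t[\cdot,\epsilon]$. To query the new function at $x$, play $(1-\epsilon)x+\epsilon U'$ for a fresh copy $U'$ of $U$, and multiply the feedback by $1-\epsilon$. This changes the regret by at most $\epsilon T$ and multiplies variations by at most $2^{d/p}$. The noise stays sub-Gaussian with a constant parameter, which we still call $\sigma$.

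We may therefore assume that each $f_t$ lies in the convex class $\mathcal C$ of convex functions whose gradients are bounded by $1$ and $(C/\epsilon)$-Lipschitz.

\paragraph{Forecasts and anchors.} By the Arzel\`a--Ascoli theorem, there is a finite set $\mathcal G\subset\mathcal C$ of \emph{forecasts} such that every $f\in\mathcal C$ has some $g\in\mathcal G$ with $\sup|\nabla f-\nabla g|\le1/T$. Normalize $\min g=0$, fix a minimizer $x_g$, and let $\K_r(g)=\{g\le r\}$.

For a level $r$, let $o_g+\El_g$ be the John ellipsoid of $\K_{r/2}(g)$. Let $\|\cdot\|_g$ be the norm with unit ball $\El_g$; we suppress the dependence on $r$. If $x\in\K_r(g)$ then $(x+x_g)/2\in\K_{r/2}(g)$, so
\begin{equation}\label{eq:john}
\K_r(g)\subseteq o_g+3d\El_g.
\end{equation}
The set $A_r(g)$ of \emph{anchors} consists of $x_g$, $o_g$, the $2d$ endpoints of the axes of $o_g+\El_g$, and a minimal $\frac1{2d}$-net of $\{g=r\}$ in $\|\cdot\|_g$, chosen within that set. There are $O(1)$ anchors, all in $\K_r(g)$.

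\paragraph{Labels.} A \emph{scale} is a pair $(\Delta,L)$, where $\Delta$ is a level and $L=2^{j-15}\Delta\le1$ for an integer $j\ge0$. Its \emph{width} is
\[
w=(\Delta L^2)^{1/3}\in[2^{-10}\Delta,1].
\]
For each scale, fix a maximal $w$-separated set $\mathcal Z\subset\X$ and give its points independent uniform labels in $[0,1]$.

Given a triangle $P\subset\X$, move each vertex to a nearest point of $\mathcal Z$, and let $\mathcal Z(P)$ be the points of $\mathcal Z$ within $2w$ of the resulting triangle. This set lies within $3w$ of $P$, and contains all points of $\mathcal Z$ within $w$ of $P$. If $P$ has base $L$ and height $\eta$, a volume comparison gives $\#\mathcal Z(P)\ge cL(\eta+w)/w^2$.

There are only $T^{O(1)}$ sets $\mathcal Z(P)$. By a union bound, with probability at least $1/2$, all scales and all such triangles satisfy
\begin{equation}\label{eq:label}
\text{smallest label in }\mathcal Z(P)\le\frac{Cw^2\log T}{L(\eta+w)}.
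\end{equation}
The policy draws the labels once, conditionally on this event. A given label is then at most $\vartheta$ with probability at most $2\vartheta$.

\paragraph{Chains.} Take a forecast $g$, levels $\Delta$ and $r$, and an anchor $a\in A_{\min\{\Delta,r\}}(g)$ with $|a-x_g|\ge\Delta/16$. Let $\bar x\in\K_r(g)$ be farthest from the line through $x_g$ and $a$, at distance $h$. Since $\K_r(g)\supseteq x_g+r(\X-x_g)$, we have $cr\le h\le1$.

For each $y\in\{x_g,a\}$ and each scale $(\Delta,L)$ with $L\le|a-x_g|$, form a triangle $P\subseteq\K_r(g)$ as follows. Its base is the part of $[x_g,a]$ of length $L$ that starts at $y$. If $y_0$ is the midpoint of the base, its apex is
\[
(1-\beta)y_0+\beta\bar x,\qquad\beta=\min\{L/2,\ w(rh^2)^{-1/3}\}.
\]
As $\beta\le L/2$, the triangle projects orthogonally onto its base. Its height is
\begin{equation}\label{eq:height}
\eta=\beta h=\min\{Lh/2,\ w(h/r)^{1/3}\}.
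\end{equation}

The \emph{node} $z(y,L)$ is the point $z\in\mathcal Z(P)$ with the smallest label. Its \emph{route} consists of the three segments
\[
y\ \to\ y'\ \to\ y''\ \to\ (1-w)z+wU,
\]
where $y''$ is the point of $P$ nearest to $z$, and $y'$ is the projection of $y''$ onto the base.

The \emph{chain} lists the nodes $z(x_g,L)$ by increasing $L$, followed by the nodes $z(a,L)$ by decreasing $L$. Consecutive nodes $z,z'$, of widths $w,w'$, define a \emph{link}: the functional $\phi\mapsto\phi[z',w']-\phi[z,w]$. The scale of a link is the smaller of the scales of its two nodes.

\paragraph{Probes and tests.} Form a list $\mathcal S(g,U)$ of segments, with repetitions allowed. It contains all route segments, and the one-point segments $\{a\}$ for all anchors of all levels. For each endpoint $x$ of these it also contains $[x_g,x]$. Its length is at most a fixed $m=O(\log^3T)$. For a segment $S$ in the list, let $\nabla\phi(S)$ be the mean of $\nabla\phi$ on $S$, and put
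\[
g_S=\max_Sg,\qquad\rho_S=\frac{\epsilon}{m(\epsilon+g_S)}.
\]

A \emph{probe} for $g$ is a functional $\lambda(\phi)=\E_U\sum_S\ip{v_S}{\nabla\phi(S)}$, where the vectors $v_S$ may depend on $U$. For example, if $S=[x,x']$ is listed, then $\phi(x')-\phi(x)=\ip{x'-x}{\nabla\phi(S)}$. A \emph{test} $\tau$ consists of a probe $\lambda^\tau_{t,g}$ for each $t$ and $g$, and a step size $\alpha_\tau$, a power of two, such that $\alpha_\tau|v_S|\le\rho_S/4$ always holds. The test \emph{fires} when its probe is non-zero.

Section \ref{sec:upper} defines four kinds of tests: exploration, comparison, mismatch and link tests. Given the objects above, each test is specified by a finite string. The policy uses all tests of these kinds, with all possible strings, so this family does not depend on the costs. Encode the strings in a prefix-free way, and let $\ell(\tau)$ be the length of the code of $\tau$.

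\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Forecasting policy.} Set $W_1(\tau)=2^{-\ell(\tau)}$ and $\kappa=4+\sigma^2/2$. In epoch $t$:
\begin{enumerate}
\item Draw $g_t$ from a distribution $P_t$ on $\mathcal G$ such that, for all $f\in\mathcal C$,
\[
\E_{g\sim P_t}\sum_\tau W_t(\tau)\alpha_\tau\lambda^\tau_{t,g}(f-g)\le\frac1T\sum_\tau W_t(\tau).
\]
\item Draw a fresh $U$. Select at most one $S\in\mathcal S(g_t,U)$, each with probability $\rho_S$. If none is selected, play $x_{g_t}$ and keep all weights.
\item Otherwise play a uniform point $x_t\in S$. For each $\tau$, let $u=\alpha_\tau v_S/\rho_S$, with $v_S$ taken from $\lambda^\tau_{t,g_t}$, and set
\[
W_{t+1}(\tau)=W_t(\tau)\exp\big(\ip u{Y_t-\nabla g_t(x_t)}-\kappa|u|^2\big).
\]
\end{enumerate}
\end{minipage}}

\medskip
The distribution $P_t$ exists by the minimax theorem. Indeed, the left side in step 1 is affine in $f$. Also $|\alpha_\tau\lambda^\tau_{t,g}(\phi)|\le\sup|\nabla\phi|$, so for each fixed $f$ a single nearby forecast satisfies the inequality.

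\section{Proof of Theorems \ref{thm:upper} and \ref{thm:third}}\label{sec:upper}

Both upper bounds follow from one statement.

\begin{proposition}\label{prop}
Let $N\ge1$ and $\Lambda=N^{3k}$. Assume either that $N=1$, or that $p>1$ and $\Lambda^{d+7+1/(p-1)}\le1/\epsilon$. If the horizon splits into $J$ intervals, each of variation $O((\epsilon N^3)^{k/p})$, then the regret of the policy is $\lesssim\epsilon T+JN/\epsilon$.
\end{proposition}

We first show that the forecasts pass all tests with short codes. We then locate a region containing the minimizers throughout an interval, and discard the forecasts that misjudge it. Any remaining regret shows up as an error in a link. Finally, we detect such errors with short codes.

\subsection{Forecasts pass short tests}

The two lemmas below hold conditionally on the labels. For a probe $\lambda$, let $Q(\lambda)=\E_U\sum_S|v_S|^2/\rho_S$.

\begin{lemma}\label{lem:test}
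For every test $\tau$, writing $\lambda_t=\lambda^\tau_{t,g_t}$,
\[
\E\sum_t\big(\lambda_t(f_t-g_t)-\kappa\alpha_\tau Q(\lambda_t)\big)\le(\ell(\tau)+1)/\alpha_\tau.
\]
\end{lemma}

\begin{proof}
In step 3, put $\zeta=\ip u{\nabla(f_t-g_t)(x_t)}$, so that $|\zeta|\le2|u|\le1/2$. The mean of the update factor over the noise is at most $e^{\zeta-\zeta^2}\le1+\zeta$. Given the past and $g_t$, its mean is thus at most $1+\alpha_\tau\lambda_t(f_t-g_t)$. Step 1 and Kraft's inequality give $\E\sum_\tau W_{T+1}(\tau)\le e$, and hence $\E\ln W_{T+1}(\tau)\le1$. On the other hand, the logarithm of the update factor has conditional mean $\alpha_\tau\lambda_t(f_t-g_t)-\kappa\alpha_\tau^2Q(\lambda_t)$. Sum over $t$.
\end{proof}

Define the \emph{cost} of a probe at accuracy $\delta$ as $\sup_U\sum_{S:v_S\ne0}(\epsilon+g_S)(|v_S|+\delta)^2$.

\begin{lemma}\label{lem:count}
Suppose each non-zero probe $\lambda_{t,g}$ has cost at most $\Gamma$ at accuracy $\delta$, and satisfies $\lambda_{t,g}(f_t-g)\ge\delta$. With a suitable step size, these probes form a test $\tau$ that fires $\lesssim\Gamma\ell(\tau)/(\epsilon\delta^2)$ times in expectation.
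\end{lemma}

\begin{proof}
Let $\alpha$ be $\epsilon\delta/(2\kappa m\Gamma)$, rounded down to a power of two. Then $\alpha|v_S|\le\rho_S/4$. Also $Q\le m\Gamma/\epsilon$, so $\kappa\alpha Q\le\delta/2$. Apply Lemma \ref{lem:test}.
\end{proof}

All step sizes below take $O(\log T)$ bits. The \emph{exploration test} uses
\[
\lambda(\phi)=\E_U\sum_{S=[x,x']}\rho_S\Big(\frac{\phi(x)+\phi(x')}2-\phi(x_g)\Big).
\]
For an endpoint $x$ of $S$ we have $\rho_{[x_g,x]}\ge\rho_S$. So $\lambda$ is a probe with $|v_S|\le m\rho_S$ and $Q(\lambda)\le m^2$. Moreover $\lambda(g)\le\epsilon$. By convexity, $\lambda(f_t)$ bounds the conditional mean of $f_t(x_t)-f_t(x_g)$ when $g_t=g$. Lemma \ref{lem:test} with $\alpha$ of order $\epsilon/m$ gives
\begin{equation}\label{eq:explore}
\E\sum_t\big(f_t(x_t)-f_t(x_{g_t})\big)\lesssim\epsilon T+1/\epsilon.
\end{equation}

It remains to bound $R_t=f_t(x_{g_t})-f_t^*$. Fix one interval $I$ from Proposition \ref{prop}, and a bound $B$ on its variation with $B^p=C\Lambda\epsilon^k$. Since $\Lambda\le1/\epsilon$, we have $B=O(\epsilon)$. We will prove
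\begin{equation}\label{eq:goal}
\E\sum_{t\in I}R_t\lesssim\epsilon|I|+N/\epsilon.
\end{equation}

\subsection{Locating the minimizers}

The next two lemmas are proved in Appendix \ref{app:geom}. Dilates of a simplex are taken about its centroid.

\begin{lemma}\label{lem:stable}
There are a level $s\le1/2$ and a simplex $\Sigma$, described by $O(\log T)$ bits, such that for all $t\in I$,
\[
\Sigma\subseteq\{f_t\le f_t^*+s\},\qquad\{f_t\le f_t^*+4s\}\subseteq\Sigma^+.
\]
Here $\Sigma^+$ is a fixed constant dilate of $\Sigma$. Moreover $o+\El/(8d)\subseteq\Sigma\subseteq o+\El/2$ for an ellipsoid with semi-axes $1\ge b_1\ge\dots\ge b_d\ge cs$. Either $s=8\epsilon$, or $s^p\prod_ib_i\le CB^p$.
\end{lemma}

\begin{lemma}\label{lem:anchor}
Let $g$ be a forecast, $r$ a level, $f$ a convex function on $\X$, and $v\in\X$. Put $\err=\max_{a\in A_r(g)}|f(a)-f(x_g)-g(a)|$.
\begin{enumerate}
\item[(a)] $f(x_g)-f(v)\le\err+d\|v-o_g\|_g\,(r/2+2\,\err)$.
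\item[(b)] If $\err\le r/8$ and $f(v)\le f(x_g)+r/2$, then $\|v-o_g\|_g\le6d$.
\item[(c)] If $\ip{\nabla g(a)}{v-a}\le r$ for all $a\in A_r(g)$, then $\|v-o_g\|_g\le27d$.
\end{enumerate}
\end{lemma}

Call $g$ \emph{matched} if every $a\in A_{2s}(g)$ lies in $\Sigma^+$ and satisfies $\ip{\nabla g(a)}{v-a}\le2s$ for all vertices $v$ of $\Sigma$. Fix one vertex $v_0$.

A \emph{comparison test} uses $\lambda(\phi)=\ip{\nabla\phi(x_g)}{x_g-v_0}$ for $t\in I$, either for all $g$ or only for unmatched $g$. We have $\lambda(g)\le0$, $\lambda(f_t)\ge f_t(x_g)-f_t^*-s$ and $Q(\lambda)\le m$. Take $\alpha$ of order $\epsilon/m$. By Lemma \ref{lem:test}, the expected sum of $R_t-s$ over the epochs concerned is $\lesssim\epsilon|I|+1/\epsilon$.

If $s=8\epsilon$, this proves \eqref{eq:goal}. We may therefore assume the second alternative in Lemma \ref{lem:stable}, which gives
\begin{equation}\label{eq:axes}
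\prod_ib_i\le C\Lambda\epsilon^{d-2},\qquad b_1b_2(s/\epsilon)^k\le C\Lambda.
\end{equation}

The \emph{mismatch test} fires on unmatched forecasts during $I$. If $\ip{\nabla g(a)}{v-a}>2s$ for an anchor $a$ and a vertex $v$, it uses $\lambda(\phi)=\ip{\nabla\phi(a)}{a-v}$. Then $\lambda(f_t)\ge-s$ and $\lambda(g)<-2s$. Otherwise some anchor $a$ lies outside $\Sigma^+$, and it uses
\[
\lambda(\phi)=\phi(a)-\phi(x_g)+\ip{\nabla\phi(x_g)}{x_g-v_0}.
\]
Then $\lambda(f_t)\ge f_t(a)-f_t(v_0)\ge3s$ and $\lambda(g)\le2s$.

In both cases $\lambda(f_t-g)\ge s$, and the cost at accuracy $s$ is $O(s)$. The test takes $O(\log T)$ bits. By Lemma \ref{lem:count}, the expected number of unmatched epochs is $\lesssim1/(\epsilon s)$. Together with the comparison test, this gives
\begin{equation}\label{eq:unmatched}
\E\sum_{t\in I:\ g_t\text{ unmatched}}R_t\lesssim\epsilon|I|+1/\epsilon.
\end{equation}

\subsection{From regret to an error in a link}

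For a level $\Delta$, write $\delta=\Delta/(160m)$.

\begin{lemma}\label{lem:link}
A link of scale $(\Delta,L)$ is a probe of cost $O(\Delta L^2)$ at accuracy $\delta$.
\end{lemma}

\begin{proof}
The three segments of a route have lengths at most $L$, $\beta h$ and $4w$. On them, $g$ is at most $\Delta$, $\Delta+\beta r$ and $\Delta+\beta r+4w$, respectively. We have
\[
\beta h\le L,\qquad\beta r(\beta h)^2\le w^3,\qquad\beta r\le w(r/h)^{2/3}\le Cw,\qquad\Delta\le C\min\{L,w\}.
\]
So each segment costs $O(w^3)=O(\Delta L^2)$. A link is the difference of the mean increments of $\phi$ along two routes. The middle link also uses $[x_g,a]$, which has length less than $2L$ and on which $g\le\Delta$.
\end{proof}

Now consider the chains with $r=2s$ of a matched forecast $g$. Its anchors lie in $\Sigma^+$, so $o_g+\El_g/d\subseteq\Sigma^+$. By \eqref{eq:john}, $\K_r(g)$ lies in a larger constant dilate $\Sigma^{++}$ of $\Sigma$.

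In the other direction, Lemma \ref{lem:anchor}(c) gives $\Sigma\subseteq o_g+27d\El_g$. Since $o_g+\El_g$ lies within $h$ of a line, $\Sigma$ lies within $Ch$ of a line. Hence $h\ge cb_2$. By \eqref{eq:label} and \eqref{eq:height}, every node of scale $(\Delta,L)$ in these chains lies in $\Sigma^{++}+\mathbb B(3w)$ and has label at most
\begin{equation}\label{eq:popular}
\vartheta=\frac{Cw^2\log T}{L(\eta_*+w)},\qquad\text{where }\eta_*=\min\{Lb_2,\ w(b_2/s)^{1/3}\}.
\end{equation}
Round $\vartheta$ up to a power of two, and call a point of $\mathcal Z$ with these two properties \emph{popular}.

\begin{lemma}\label{lem:witness}
Let $t\in I$, and suppose that $g_t$ is matched and $R_t>25d^2\epsilon$. Let $\Delta$ be the level with $25d^2\Delta<R_t\le50d^2\Delta$. Then some link $\lambda$ of $g_t$, of a scale $(\Delta,L)$, joins popular nodes and satisfies $|\lambda(f_t-g_t)|\ge10\delta$.
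\end{lemma}

\begin{proof}
Write $g=g_t$ and $\phi=f_t-g$. Apply Lemma \ref{lem:anchor} to $f_t$ at level $\min\{\Delta,2s\}$, and suppose that $\err\le\Delta/8$. If $\Delta\le2s$, parts (b) and (a) at a minimizer of $f_t$ give $R_t\le5d^2\Delta$. If $\Delta>2s$, parts (c) and (a) at $v_0$ give
\[
R_t\le s+\Delta/8+27d^2\cdot\tfrac34\Delta\le25d^2\Delta.
\]
Both are impossible. So some anchor $a$ has $|\phi(a)-\phi(x_g)|>\Delta/8$.

As $\phi$ is $2$-Lipschitz, $|a-x_g|>\Delta/16$, and the chain for $a$ with $r=2s$ exists. Its two end nodes have $L=2^{-15}\Delta$ and $w=2^{-10}\Delta$, so their routes have length at most $6w$. Their averages of $\phi$ are therefore within $\Delta/32$ of $\phi(x_g)$ and $\phi(a)$. Thus the links sum to at least $\Delta/16$ in absolute value, and there are at most $m$ of them.
\end{proof}

\subsection{Describing the popular nodes}

An \emph{accurate table} for a scale $(\Delta,L)$ is a string that determines the popular points and gives $f_t[z,w]$ to within $2\delta$, for every popular $z$ and every $t\in I$. The following fact, proved in Appendix \ref{app:geom}, helps at the finest scales.

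\begin{lemma}\label{lem:planes}
Let $f\in\mathcal C$, and let $\Omega\subseteq\X$ lie in a box with sides $l_1,\dots,l_d$. On $\Omega$, the function $f$ is within $\delta/4$ of the maximum of $O\big(\prod_i(1+\sqrt{l_i/\delta})\big)$ of its tangent planes.
\end{lemma}

\begin{lemma}\label{lem:table}
Every scale has an accurate table whose length, averaged over the labels, is $\lesssim N/L^2$.
\end{lemma}

\begin{proof}
The table begins with $I$, $\Sigma$ and $\vartheta$, which take $O(\log T)$ bits. We will use the bounds
\begin{equation}\label{eq:Lw}
L^2\le w^3/\epsilon,\qquad\epsilon L/w^2\le\sqrt{\epsilon/w},\qquad w\ge c\epsilon,\qquad\epsilon\lesssim\delta.
\end{equation}

\emph{Step 1: the number of popular points.} Let $n$ be its expectation. By \eqref{eq:popular} and a volume comparison,
\[
L^2n\lesssim\frac{L\prod_i(b_i+w)}{(\eta_*+w)\,w^{d-2}}.
\]
Suppose first that $w\ge b_3$. Using $(b_1+w)(b_2+w)\le b_1b_2+3w$ and $L/w\le\epsilon^{-1/3}$, we get
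\[
L^2n\lesssim1+Lb_1b_2/\eta_*\lesssim1+(b_1b_2s/\epsilon)^{1/3}\lesssim N.
\]
The last step uses $b_1b_2\le(b_1b_2)^{1/k}$ and \eqref{eq:axes}. If instead $w<b_3$, then
\[
\prod_i(b_i+w)\le C(w/\epsilon)^{d-3}\prod_ib_i\le C\Lambda\epsilon w^{d-3},
\]
so $L^2n\lesssim\Lambda\epsilon L/w^2\le\Lambda\sqrt{\epsilon/w}$.

\emph{Step 2: the number of updates.} Consider an interval of variation at most $B'$. For each $z\in\mathcal Z$, record an \emph{update} whenever $f_t[z,w]$ has moved by at least $\delta$ since its previous update, or since the start if there is none. Let $M$ be the total number of updates.

The averaging balls have volume $cw^d$ and bounded overlap. So Jensen's inequality gives $\sum_z|\phi[z,w]|^p\le Cw^{-d}\|\phi\|_p^p$ for every $\phi$. At most $M$ points are ever updated. Apply H\"older's inequality over these points to each $\phi=f_{t+1}-f_t$, and sum over $t$. This gives $\delta M\le CM^{1-1/p}w^{-d/p}B'$, that is,
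\begin{equation}\label{eq:updates}
M\le C(B'/\delta)^pw^{-d}.
\end{equation}

\emph{Step 3: a direct table.} List the initial values at the popular points, and the time, place and new value of each of their updates. Values are rounded to accuracy $\delta$, so each entry takes $O(\log T)$ bits.

The updates do not depend on the labels. Hence the expected number listed is at most $2\vartheta M$. Since $\vartheta\lesssim w/L$, inequality \eqref{eq:updates} with $B'=B$ gives
\[
L^2\vartheta M\lesssim\Lambda(\epsilon/w)^{d-3}\,\epsilon L/w^2\lesssim\Lambda\sqrt{\epsilon/w}.
\]
The expected length is thus $\lesssim(N+\Lambda\sqrt{\epsilon/w})/L^2$. This proves the lemma if $N=1$ or if $w\ge\Lambda^2\epsilon$.

\emph{Step 4: a table for $N>1$ and $w<\Lambda^2\epsilon$.} Let $J'=\lceil\Lambda^{1/(p-1)}\rceil$, and cut $I$ into at most $J'+1$ intervals of variation at most $B/J'$. For each of them, list all its updates. Also list tangent planes that approximate its first function on $\X\cap(\Sigma^{++}+\mathbb B(4w))$, with coefficients rounded to $O(\log T)$ bits. Averaging the maximum of these planes gives the initial values at the popular points to within $\delta$.

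By \eqref{eq:Lw} and \eqref{eq:updates}, $L^2$ times the number of updates is $\lesssim(J')^{1-p}\Lambda(\epsilon/w)^{d-3}\lesssim1$. By Lemma \ref{lem:planes} and \eqref{eq:axes}, the number of planes per interval is
\[
\lesssim\prod_i\sqrt{(b_i+w)/\epsilon}\lesssim\Lambda^d\Big(\prod_ib_i/\epsilon\Big)^{1/2}\lesssim\Lambda^{d+1/2}/\epsilon,
\]
where the middle product is over the $d$ ratios $b_i/\epsilon$. As $L^2\le\Lambda^6\epsilon^2$, the total number of planes times $L^2$ is $\lesssim J'\Lambda^{d+7}\epsilon\le2$, by the assumption of Proposition \ref{prop}.
\end{proof}

\subsection{Completing the proofs}

A \emph{link test} for the scale $(\Delta,L)$ is specified by a table for that scale and, if $2L\le1$, a table for $(\Delta,2L)$. Each may be in either of the two formats above. For $t\in I$, the test inspects the links of $g$ of scale $(\Delta,L)$ that join popular nodes. It fires on the first link $\lambda$ whose tabulated value differs from $\lambda(g)$ by at least $6\delta$. Its probe is $\pm\lambda$, with the sign of that difference.

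Take the tables from Lemma \ref{lem:table}. Tabulated link values are then within $4\delta$ of $\lambda(f_t)$. So every probe used has value at least $2\delta$ on $f_t-g$. By Lemmas \ref{lem:count}, \ref{lem:link} and \ref{lem:table}, the expected number of firings is
\[
\lesssim\frac{\Delta L^2}{\epsilon\delta^2}\cdot\frac N{L^2}\lesssim\frac N{\epsilon\Delta}.
\]

By Lemma \ref{lem:witness}, each matched epoch either has $R_t\le25d^2\epsilon$, or makes such a test fire at a scale with $R_t\le50d^2\Delta$. There are $O(\log^2T)$ scales. Together with \eqref{eq:unmatched}, this proves \eqref{eq:goal}. Summing over the intervals and adding \eqref{eq:explore} proves Proposition \ref{prop}.

In both applications below we seek a bound of order $\epsilon T$, which is trivial if $\epsilon>\epsilon_0$.

For Theorem \ref{thm:upper}, take $N=1$ and $\epsilon=\max\{T^{-1/2},V_T^{p/(2p+k)}\}$. Greedy cutting gives $J\le1+TV_T\epsilon^{-k/p}\le2\epsilon^2T$. So the regret is $\lesssim\epsilon T$.

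For Theorem \ref{thm:third}, take $N=(V_T/V_T^*)^{2p/(7k)}$ and $\epsilon=\sqrt{N/T}$. Then $(\epsilon N^3)^{k/p}=TV_T$, so $J=1$ suffices. Also $N\le\Lambda\le T^{p\omega}$, whence
\[
\epsilon\Lambda^{d+7+1/(p-1)}\le T^{-1/2}\Lambda^{d+8+1/(p-1)}\le1.
\]
The regret is therefore $\lesssim\sqrt{NT}=T^{4/7}(TV_T)^{p/(7k)}$. The matching lower bound is Theorem \ref{thm:lower}, which applies because $\omega\le k/(2p)$. \qed

\section{Concluding remarks and open questions}

For $d\ge3$ we found the largest budget compatible with stationary regret, and the best exponent in \eqref{eq:old}. For $p>1$ we also found the minimax rate just beyond that budget. These results do not determine $R^*$ at all budgets. In particular, Corollary \ref{cor} concerns bounds valid at every horizon, and does not identify the rate for fixed $V_T$ as $T\to\infty$.

The exponent $\omega$ is small, and we have not optimized it. It would be interesting to know where the third regime ends, and whether combs of higher dimension produce further regimes. Attaining our rates in polynomial time is also open.

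\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $x=(x_1,x_2,y)$. After a translation and a dilation, $\X$ contains $[-1,1]^2\times\{0\}$. The functions below have values and gradients bounded by a constant, so a constant multiple of them satisfies (A2). These rescalings affect only constants. The noise is $\mathcal N(0,\sigma^2I)$.

\subsection{The construction}

For a small constant $c_0\le1$, set
\[
N=\big\lfloor\max\{1,V_T/V_T^*\}^{2p/(7k)}\big\rfloor,\qquad\epsilon=c_0\sqrt{N/T},\qquad n=\lfloor T/(4N)\rfloor.
\]
Since $V_T\le1/T$, we have $N\le T^{1/7}$. Hence $\epsilon N^3\le1$ and $n\ge T/(8N)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $\zeta=Nx_2$. For $\theta\in\{\pm1\}^N$, define
\begin{align*}
F_\theta(x)&=\epsilon\Big(x_1^2+\zeta^2+c_1\sum_{j=1}^N\theta_j\,x_1\psi(x_1)\psi(\zeta-j)\Big),\\
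G_t(x)&=\max\big\{|y|,\ 16\epsilon N^2\big(|\zeta-\mu_t|+\nu_t|x_1+1|\big)\big\},
\end{align*}
and let $f_{\theta,t}=F_\theta+G_t$. The bumps have disjoint supports, and bounded Hessians in the variables $(x_1,\zeta)$. So $F_\theta$ is convex for a small absolute constant $c_1\le1/2$.

The schedule $(\mu_t,\nu_t)$ starts at $(1,0)$. For each $j$, it rests at $(j,0)$ for $n$ epochs, during which we call tooth $j$ \emph{open}. If $j<N$, it then moves linearly to $(j,1)$, to $(j+1,1)$ and to $(j+1,0)$, taking $n$ epochs for each move. At the end it stays at $(N,0)$. At all times, either $\mu_t$ is an integer or $\nu_t=1$.

Let $\gap_{\theta,t}=f_{\theta,t}-\min_\X f_{\theta,t}$, and let $\theta^j$ be $\theta$ with its $j$th sign flipped.

\begin{lemma}\label{lem:comb}
If $c_0$ is small enough, the following hold.
\begin{enumerate}
\item (Variation) $\|f_{\theta,t+1}-f_{\theta,t}\|_p\le V_T$ for all $t$.
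\item (Separation) While tooth $j$ is open, $\gap_{\theta,t}+\gap_{\theta^j,t}\ge c_1^2\epsilon/4$ on $\X$.
\item (Information) $\sum_j|\nabla f_{\theta,t}-\nabla f_{\theta^j,t}|^2\le C\epsilon(\epsilon+\gap_{\theta,t})$ on $\X$, with $C$ independent of $c_0$.
\end{enumerate}
They remain true when all $G_t$ are convolved with one smooth probability kernel of sufficiently small radius, which makes the costs differentiable.
\end{lemma}

\begin{proof}
\emph{Variation.} If $N=1$ the sequence is constant, so assume $N>1$. Near $\X$, the second argument of the maximum in $G_t$ is at most $C\epsilon N^3$. In one epoch it changes by at most $C\epsilon N^2/n\le C\epsilon N^3/T$. The difference $G_{t+1}-G_t$ therefore obeys the same bound, and vanishes unless $|y|\le C\epsilon N^3$. Its $L_p$ norm is at most
\[
C(\epsilon N^3)^{k/p}/T\le Cc_0^{k/p}V_T\le V_T.
\]

\emph{Separation.} The function $(F_\theta+F_{\theta^j})/2$ is convex, and equals $\epsilon(x_1^2+\zeta^2)$ near $(x_1,\zeta)=(0,j)$. It is therefore at least $\epsilon(j^2-2N|\zeta-j|)$ everywhere. Adding $G_t$ gives $(f_{\theta,t}+f_{\theta^j,t})/2\ge\epsilon j^2$. On the other hand,
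\[
f_{\theta,t}(-c_1\theta_j/2,\ j/N,\ 0)=\epsilon(j^2-c_1^2/4),
\]
and likewise for $\theta^j$. So the two gaps sum to at least $c_1^2\epsilon/2$.

\emph{Information.} Let $\Omega=\{|x_1|<\frac12,\ \mathrm{dist}(\zeta,\mathbb Z)>\frac14\}$. The $x_2$-derivatives of the bumps vanish off $\Omega$. So the sum in question is at most $C\epsilon^2(1+N^2\mathbf 1_\Omega)$.

On $\Omega$, the schedule guarantees $|\zeta-\mu_t|+\nu_t|x_1+1|\ge1/4$. Compare with the point $(-1,\mu_t/N,0)$, where the cost is $\epsilon(1+\mu_t^2)$. Since $\zeta^2-\mu_t^2\ge-2N|\zeta-\mu_t|$, on $\Omega$ we have
\[
\gap_{\theta,t}\ge14\epsilon N^2\big(|\zeta-\mu_t|+\nu_t|x_1+1|\big)-2\epsilon\ge\tfrac32\epsilon N^2.
\]

\emph{Smoothing.} Choose a radius at most $\epsilon$ that changes values by at most $c_1^2\epsilon/16$. Each gap then changes by at most $c_1^2\epsilon/8$, which the last two estimates can absorb. The slab in the first estimate widens by at most $\epsilon$, and the gradient differences in the third are unchanged.
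\end{proof}

\subsection{From testing to regret}

By part 1 of Lemma \ref{lem:comb}, each sequence is feasible for every $q$. Its increments do not depend on $\theta$, so revealing them gives no information.

Fix a policy. Let $\mathbb P_\theta$ be the law of its history, and $R_\theta$ its regret. We show that $\max_\theta R_\theta\ge c\epsilon T$, and may assume that $R_\theta\le\epsilon T$ for all $\theta$. By the chain rule for relative entropy and part 3,
\[
\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\frac{C\epsilon(\epsilon T+R_\theta)}{2\sigma^2}\le\frac{Cc_0^2N}{\sigma^2}\le\frac N2
\]
for small $c_0$. Pinsker's and Jensen's inequalities give $\frac1N\sum_j\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})\le\frac12$.

While tooth $j$ is open, part 2 implies
\[
\E_\theta\,\gap_{\theta,t}(x_t)+\E_{\theta^j}\,\gap_{\theta^j,t}(x_t)\ge\frac{c_1^2\epsilon}4\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})\big).
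\]
Sum over the open epochs of all teeth, and average over $\theta$. The average regret is at least $c_1^2\epsilon nN/16\ge c\epsilon T$. Since $\epsilon T=c_0\sqrt{NT}$, the theorem follows. \qed

\section{Proofs of the geometric lemmas}\label{app:geom}

\subsection{Proof of Lemma \ref{lem:stable}}

Let $f$ be the first function in $I$. Subtract one constant from all the functions so that $\min f=0$, and put $\K_r=\{f\le r\}$. By convexity, $\vol(\K_{Mr})\le M^d\vol(\K_r)$ for $M\ge1$. Also, for $r\le1$, the set $\K_r$ contains a translate of $r\X$.

For a large constant $C_1$, let $r$ be the smallest level with $r^p\vol(\K_r)\ge C_1B^p\vol(\X)$, and set $s=8r$. As $B=O(\epsilon)$ and $\epsilon_0$ is small, this level exists and $s\le1/2$. Let $o+\El$ be the John ellipsoid of $\K_r$. Its semi-axes lie in $[cs,1]$. If $r>\epsilon$, minimality gives $s^p\prod_ib_i\le CB^p$.

Fix $t\in I$ and let $\Omega=\{|f_t-f|>r\}$. By Markov's inequality, $\vol(\Omega)\le\vol(\K_r)/C_1$. Any half-space that meets $o+\El/2$ contains a fixed fraction of the volume of $\K_r$. So for large $C_1$, the closed convex set $\{f_t\le2r\}$, which contains $\K_r\setminus\Omega$, also contains $o+\El/2$.

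Let $x^*$ minimize $f_t$. The set $\frac12x^*+\frac12(\K_r\setminus\Omega)$ has larger volume than $\Omega$, so it contains a point $x\notin\Omega$. There $-r\le f_t(x)\le(f_t^*+2r)/2$, which gives $f_t^*\ge-4r$. Hence $f_t\le f_t^*+s$ on $o+\El/2$.

Since $f_t^*\le2r$, the convex set $\{f_t\le f_t^*+4s\}$ lies in $\K_{35r}\cup\Omega$. Its volume is thus $O(\vol(\El))$. It contains the cone from any of its points over $o+\El/2$, so it lies in $o+C\El$.

Finally, inscribe in $o+\El/4$ the affine image of a regular simplex; it contains $o+\El/(4d)$. Round its vertices to a dyadic grid of mesh at most $c'\epsilon$, for a small constant $c'$. The resulting simplex $\Sigma$ satisfies $o+\El/(8d)\subseteq\Sigma\subseteq o+\El/2$, and a constant dilate of it contains $o+C\El$. \qed

\subsection{Proof of Lemma \ref{lem:anchor}}

Assume $f(x_g)=0$, and drop the subscript $g$ from $o_g$, $\El_g$ and the norm. The convex hull of the axis endpoints contains $o+\El/d$, so $f\le r/2+\err$ on that set. Also $f(o)\ge-\err$.

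(a) The case $v=o$ is immediate. Otherwise put $M=d\|v-o\|$ and $o'=o-(v-o)/M$, so that $o'\in o+\El/d$. Convexity gives
\[
f(v)\ge f(o)-M(f(o')-f(o))\ge-\err-M(r/2+2\,\err).
\]

(b) Suppose that $\|v-o\|>6d$. By \eqref{eq:john}, there is a point $z=o+\beta(v-o)$ with $g(z)=r$ and $0<\beta<1/2$. Then
\[
z+\El/(2d)\subseteq\beta v+(1-\beta)(o+\El/d),
\]
so $f\le5r/8$ on $z+\El/(2d)$. This set contains an anchor at which $g=r$. Hence $\err\ge3r/8$, a contradiction.

(c) Let $\underline g$ be the maximum of the tangent planes of $g$ at the anchors. It agrees with $g$ at every anchor, and $\underline g(v)\le2r$. Apply (b) to $\underline g$ and the point $v'=(3x_g+v)/4$. This gives $\|v'-o\|\le6d$, and so $\|v-o\|\le4\cdot6d+3d=27d$. \qed

\subsection{Proof of Lemma \ref{lem:planes}}

Use coordinates aligned with the box. The map
\[
\Phi(x)=\big(x_i/\sqrt{l_i}+\sqrt{l_i}\,\partial_if(x)\big)_{i\le d}
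\]
sends $\Omega$ into a box with sides $3\sqrt{l_i}$. So $\Phi(\Omega)$ contains a $\sqrt\delta$-net of the stated size. Take the tangent planes at preimages of the net points. If $|\Phi(x)-\Phi(x')|\le\sqrt\delta$, then convexity and the inequality $4ab\le(a+b)^2$ give
\[
0\le f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\le\ip{\nabla f(x)-\nabla f(x')}{x-x'}\le\delta/4.
\]
This proves the lemma. \qed

\end{document}
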